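# Making Kernel Interpolation Consistent by Modifying the Spectrum of the Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolating noisy labels with a standard kernel is inconsistent in fixed dimension. Geifman et al. (2024) proposed to predict with $g(K)$, where $K$ is the kernel matrix of the training points and the test point, as a substitute for a kernel with eigenvalues $g(\lambda_i)$. We determine when this predictor overfits benignly. For monotone $g$ and a class of kernels that includes the ReLU neural tangent kernel (NTK), the Laplace kernel and the Gaussian kernel on the sphere, it is consistent if and only if $g(\lambda_{2i})/g(\lambda_i)\to1$. It is therefore consistent only when the kernel it is meant to imitate does not exist. The best possible rate in this class is $1/\log^2 n$, and for the NTK the matrix logarithm attains it. Outside the class, we construct a fixed continuous kernel and a fixed Lipschitz $g$ for which the predictor interpolates and has risk $O(n^{-1+\epsilon})$ on smooth problems. Interpolation with the corresponding exact modified kernel is inconsistent.

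## 1 Introduction

The eigenvalues of a kernel are widely used to predict how much harm comes from fitting noise. In models with independent Gaussian features, a spectrum $i^{-\alpha}$ leaves a nonvanishing error, while a barely summable spectrum such as $1/(i\log^2 i)$ gives *benign overfitting*, meaning that the interpolant is consistent (Bartlett et al., 2020; Mallinar et al., 2022). The Laplace kernel and the ReLU NTK are provably inconsistent in fixed dimension (Rakhlin & Zhai, 2019; Haas et al., 2023).

Modified Spectrum Kernels (MSKs), introduced by Geifman et al. (2024), appear to offer a remedy. An MSK $k_g$ keeps the eigenfunctions of a kernel $k$ and replaces each eigenvalue $\lambda_i$ by $g(\lambda_i)$. Since $k_g$ can rarely be evaluated, those authors append the test point to the training set and apply $g$ to the resulting kernel matrix. Their justification covers a fixed positive ridge. Their overfitting experiment uses no ridge, and shows the error decreasing as the modified spectrum is flattened. We ask:

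<div align="center"><i>Which modifications of the spectrum make this predictor overfit benignly, and how fast can it learn?</i></div>

The answer differs from the one suggested by the spectrum of $k_g$. Without a ridge, the predictor is governed by the small eigenvalues of the kernel matrix, and approximating $k_g$ in Frobenius norm says little about them.

We prove the following.

1. The ridgeless MSK predictor is a continuous interpolant. Its variance is the squared coefficient of variation of $1/g$ under the spectral measure of the test point (Section 3).
2. For kernels ranging from the NTK to the Gaussian, and every bounded input density, it is consistent exactly when the sequence $g(\lambda_i)$ varies slowly. Every summable modified spectrum fails, including $1/(i\log^2 i)$ (Section 4.1).
3. For these kernels, the optimal rate over all monotone $g$ is $1/\log^2 n$. This is the square of the rate of the Hilbert kernel estimate, the classical consistent interpolant with no tuning parameter (Section 4.2).
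4. With a suitable fixed kernel and fixed $g$, the predictor interpolates and converges at a nearly parametric rate (Section 4.3).

## 2 Preliminaries and Background

Let $\mathcal X$ be a compact metric space with a non-atomic probability measure $\pi$ of full support. Let $k$ be a continuous, strictly positive definite kernel with Mercer expansion
$$k(x,z)=\sum_{i\ge1}\lambda_i\Phi_i(x)\Phi_i(z),\qquad \lambda_1\ge\lambda_2\ge\dots>0,$$
where the $\Phi_i$ form an orthonormal basis of $L^2(\pi)$. Its reproducing kernel Hilbert space is $\mathcal H$. We write
$$\lambda_0=\max_x k(x,x),\qquad \Pi_D(x,z)=\sum_{i\le D}\Phi_i(x)\Phi_i(z),\qquad k_g(x,z)=\sum_{i\ge 1} g(\lambda_i)\Phi_i(x)\Phi_i(z).$$

The test point $x_0$ and the training points $x_1,\dots,x_n$ are i.i.d. from a measure $\mu$ whose density with respect to $\pi$ is at most $\bar\rho$. The labels are $y_j=f(x_j)+\varepsilon_j$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. We set $N=n+1$ and $f_X=(f(x_0),\dots,f(x_n))^T$. Constants $c,C>0$ never depend on $n$, and all bounds are for sufficiently large $n$.

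Sections 4.1 and 4.2 use two assumptions.

**Assumption 1.** There is $c_0>0$ such that $\Pi_D(x,x)\ge c_0D$ for all $x$ and all large $D$.

**Assumption 2.** There are $\alpha>1$ and $C_0$ such that $\lambda_j\le C_0(i/j)^\alpha\lambda_i$ whenever $j\ge i\ge1$.

Our main examples are dot-product kernels on $\mathbb S^d$, with $\pi$ uniform.

- **Polynomial decay.** Suppose the harmonics of degree $\ell$ have eigenvalue of order $(1+\ell)^{-\alpha d}$, with $\alpha>1$. Then $\lambda_i\asymp i^{-\alpha}$. The span of the first $D$ eigenfunctions contains all harmonics of degree at most $cD^{1/d}$, so the addition theorem gives Assumption 1. The Laplace kernel and the NTK of a fully connected ReLU network with biases are of this type, with $\alpha=1+1/d$ (Geifman et al., 2020; Chen & Xu, 2021).
- **The Gaussian kernel** $e^{-\|x-z\|^2/w^2}$. Its eigenvalues decrease with the degree and are of order $w^{-2\ell}/\Gamma(\ell+\frac{d+1}2)$ (Minh et al., 2006). Both assumptions follow, and $\log(e+1/\lambda_i)\asymp i^{1/d}\log(2i)$.

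## 3 Ridgeless Prediction with Modified Spectrum Kernels

Call $g:[0,\infty)\to[0,\infty)$ *admissible* if it is continuous and nondecreasing, with $g(0)=0$ and $g>0$ elsewhere. The following is the predictor of Geifman et al. (2024, Section 3) with the ridge set to zero.

**Definition 3.1 (Ridgeless MSK predictor).** Let $K=\frac1N[k(x_i,x_j)]_{i,j=0}^n$, and let $G=g(K)$ be obtained by applying $g$ to its eigenvalues. The prediction and its risk are
$$\hat f(x_0)=G_{0,1:n}\,(G_{1:n,1:n})^{-1}y,\qquad R_n(f)=\mathbb E\big(\hat f(x_0)-f(x_0)\big)^2 .$$

The choice $g(\lambda)=\lambda$ gives ordinary kernel interpolation. Throughout, we write
$$h=1/g,\qquad H=h(K)=G^{-1},\qquad a_i=h(\lambda_i)\quad(i\ge0).$$
The *spectral measure of the test point* is the random probability measure $\nu$ defined by $\int\varphi\,d\nu=\varphi(K)_{00}$. We let $\Lambda$ be drawn from $\nu$, given the inputs.

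**Lemma 3.2.** *Let $g$ be admissible.*

1. *Almost surely, $\hat f$ is continuous and $\hat f(x_j)=y_j$ for $1\le j\le n$.*
2. *$R_n(f)=B_n(f)+\sigma^2V_n$, where*
$$B_n(f)=\mathbb E\,\frac{(Hf_X)_0^2}{H_{00}^2},\qquad V_n=\mathbb E\,v,\qquad v=\frac{\operatorname{Var}_\nu(h)}{(\int h\,d\nu)^2}.$$
3. *$\Lambda$ has the law of a uniformly chosen eigenvalue of $K$.*
4. *$H_{00}\ge\frac12h(2\lambda_0/N)$ almost surely.*

The proof is in Appendix A. By part 2, noise is averaged out when $g$ is nearly constant on the bulk of the spectrum. Interpolation, on the other hand, uses $g(0)=0$. Slowly varying functions meet both requirements.

**Relation to preconditioning.** Geifman et al. show that preconditioned gradient descent leaves the final predictor of a wide network unchanged. This changes if the test point enters the preconditioner. Take $S=K^{-1}g(K)$ on all $N$ points and run the linearized dynamics $u_{t+1}=u_t-\eta KSr_t$ from zero, where $r_t$ is the training residual padded with a zero at $x_0$. Then $u_t=G_{:,1:n}c_t$ with $c_{t+1}=c_t-\eta(G_{1:n,1:n}c_t-y)$. For $0<\eta<2/\|G\|$, the output at $x_0$ therefore converges to $\hat f(x_0)$.

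## 4 Provable Benign Overfitting with MSKs

### 4.1 A Criterion for Consistency

**Theorem 4.1.** *Suppose Assumptions 1 and 2 hold and $g$ is admissible. The following are equivalent.*

1. *$g(\lambda_{2i})/g(\lambda_i)\to1$ as $i\to\infty$.*
2. *$R_n(f)\to0$ for every $f\in\mathcal H$.*
3. *$\mathbb E|\hat f(x_0)-f(x_0)|\to0$ for every $f\in L^2(\mu)$.*
4. *$\mathbb E|\hat f(x_0)-f(x_0)|\to0$ for some $f\in L^2(\mu)$.*

We outline the argument here and give it in full in Appendix B. A typical eigenvalue of $K$ lies near $\lambda_J$ for an index $J$ of order $n$, and $|\log((J+1)/N)|$ has exponential tails. Under condition 1, $H$ is consequently close to $a_NI$ on most directions. The target lies mostly in the few remaining directions, where $H$ is much smaller.

The converse needs more than the spread of the eigenvalues, since $H$ could conceivably be nearly diagonal with unequal diagonal entries. We show that a single test point puts spectral mass at two separated scales, which gives the following bound.

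**Lemma 4.2.** *Under Assumptions 1 and 2 there is an integer $M$ with the following property. For every integer $L\ge2$ there is $c_L>0$ such that, for all large $n$ and all admissible $g$,*
$$\mathbb P\Big(v\ge c_L\,(1-a_i/a_{Li})^2\Big)\ge\tfrac12,\qquad i=\lfloor N/(LM)\rfloor .$$

**Corollary 4.3.** *Suppose Assumptions 1 and 2 hold and $g$ is admissible.*

1. *If $\sum_i g(\lambda_i)^p<\infty$ for some $p>0$, the predictor is inconsistent for every target. This covers every Lipschitz $g$, and every $g$ for which the series $k_g$ converges in $L^2(\pi\otimes\pi)$.*
2. *If $\lambda_i\asymp i^{-\alpha}$ and $g(\lambda)=\lambda^s$, then $V_n\ge c\min(s,1)^2$ for all $s>0$, and $V_n\le Cs^2$ for $s\le s_0$. The constants $c,C,s_0>0$ do not depend on $s$.*

Thus small powers of the Laplace kernel matrix have small variance, in line with the experiment of Geifman et al., but no power has vanishing variance.

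### 4.2 Convergence Rates

Call an admissible $g$ *logarithmic* if $a_i\ge c\log i$ and $a_{2i}-a_i\le C$ for all $i\ge1$.

**Theorem 4.4.** *Suppose Assumptions 1 and 2 hold.*

1. *If $g$ is logarithmic and $f\in\mathcal H$, then*
$$R_n(f)\le C\,\frac{\sigma^2+\|f\|_{\mathcal H}^2}{\log^2n}.$$
2. *For every admissible $g$ and every bounded $f$ with $\|f\|_\mu>0$,*
$$\limsup_{n\to\infty}\,R_n(f)\log^2n>0 .$$

The lower bound comes from a conflict between bias and variance. The bias is at least of order $a_N^{-2}$, so $a_i$ must grow. By Lemma 4.2, the square of its relative growth per doubling of $i$ appears in the variance. The two terms balance at $a_i=\log i$.

For the Gaussian kernel, $g(\lambda)=1/\log\log(e+1/\lambda)$ is logarithmic. For polynomial decay, one function serves every dimension and every smoothness.

**Corollary 4.5.** *Let $k$ be a kernel on $\mathbb S^d$ with polynomial decay, such as the ReLU NTK or the Laplace kernel, and let*
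$$g(\lambda)=\frac1{\log(1+1/\lambda)}.$$
*Then $R_n(f)\to0$ for every $f\in L^2(\mu)$, and $R_n(f)\asymp1/\log^2n$ for every Hölder continuous $f$ with $\|f\|_\mu>0$.*

This predictor has a simple form. Let $\hat f_t(x_0)=K_{0,1:n}(K_{1:n,1:n}+tI)^{-1}y$ be kernel ridge regression. Since $H=\int_0^1(K+tI)^{-1}dt$, identity (1) of Appendix A gives
$$\hat f(x_0)=\frac{\int_0^1\omega_t\,\hat f_t(x_0)\,dt}{\int_0^1\omega_t\,dt},\qquad \omega_t=\big[(K+tI)^{-1}\big]_{00}.$$
It is an average over the ridge path, weighted by predictive precision. As $x_0$ approaches a training point, the weight moves to $t=0$.

### 4.3 A Fixed MSK with a Nearly Parametric Rate

The logarithmic limit is a property of the base kernel. Without Assumption 2, the same predictor can be much faster.

**Theorem 4.6.** *Let $d\ge1$ and $0<\epsilon<1$. There are a continuous, strictly positive definite dot-product kernel $k$ on $\mathbb S^d$ and an admissible Lipschitz $g$, depending only on $d$ and $\epsilon$, with the following properties.*

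1. *If $f\in C^\infty$ and $\mu$ has a positive $C^\infty$ density, then $R_n(f)\le Cn^{-1+\epsilon}$.*
2. *If $f$ is Hölder continuous and $\mu$ has a bounded density, then $R_n(f)\le Cn^{-c}$.*
3. *$k_g$ is a continuous kernel, and ordinary interpolation with $k_g$ is inconsistent for uniform inputs.*

The kernel is a sum of spikes whose widths shrink doubly exponentially. Over long ranges of $n$, the spikes that the sample has not yet resolved act as a multiple of the identity, so almost all eigenvalues of $K$ nearly coincide. We let $g$ decrease steeply while this cluster moves through such a range, and keep $g$ constant while a spike is being resolved and the cluster spreads out. In both phases $g$ is almost constant on the bulk, yet it decreases polynomially overall.

The factor $1/N$ in the definition of $K$ is what moves the cluster, and it is the only explicit use of the sample size. The proof is in Appendix C.

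## 5 Related Works

Transforming the spectrum of a kernel matrix that contains unlabeled points goes back at least to Chapelle et al. (2002). Geifman et al. (2024) defined the predictor studied here and showed that $g(K)$ approaches the kernel matrix of $k_g$, for Lipschitz $g$ and bounded eigenfunctions. Zhai et al. (2024) gave risk bounds for spectrally transformed regression with a positive ridge and unlabeled data. Yang & Li (2024) obtained minimax rates for preconditioned gradient descent with early stopping. These analyses do not cover the interpolation of noisy labels.

Ordinary kernel interpolation in fixed dimension was shown to be inconsistent by Rakhlin & Zhai (2019), Buchholz (2022), Beaglehole et al. (2023) and Haas et al. (2023). Li et al. (2023) excluded polynomial rates for a broad class of kernels. Under our assumptions, inconsistency of ordinary interpolation is the case $g(\lambda)=\lambda$ of Theorem 4.1.

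Interpolants with fast rates are known when a scale is tuned to the sample. Examples are singular-kernel smoothers (Belkin et al., 2019; Chhor et al., 2022) and the sequences of spiky-smooth kernels of Haas et al. (2023). Among interpolants with no such parameter, the best published rate we know in fixed dimension is $1/\log n$, for the Hilbert kernel estimate (Devroye et al., 1998; Mitra & Sire, 2021). Corollary 4.5 squares this rate using a standard kernel, and Theorem 4.6 makes it polynomial.

Several of our tools are borrowed. Identity (1) is the classical leave-one-out formula of kriging (Dubrule, 1983). Holzmüller (2021) used the exchangeability of test and training points to bound ridgeless variance. Assumption 1 is in the spirit of the eigenfunction conditions of Barzilai & Shamir (2024). The principle that unresolved high frequencies act as a ridge, which Theorem 4.6 uses at infinitely many scales, appears in Liang & Rakhlin (2020), Bartlett et al. (2020) and Haas et al. (2023).

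## 6 Conclusion

Without a ridge, applying $g$ to a kernel matrix and applying it to the kernel give different learning methods. For standard kernels, the first is consistent exactly when the modified spectrum varies slowly, and logarithmic modifications are rate optimal. For a specially designed kernel, the first is nearly parametric while the second is inconsistent.

The results are asymptotic, and the constants in Theorem 4.6 are far too large for practical use. We have not treated non-monotone $g$, or determined the best exponent that a fixed pair $(k,g)$ can achieve at a given finite smoothness.

## A The Spectral Measure of the Test Point

This appendix does not use Assumptions 1 and 2. The inputs are almost surely distinct, so $0\prec K\preceq\lambda_0I$ and $H\succeq a_0I$.

**Proof of Lemma 3.2.**

*Part 1.* If $x_0=x_j$, the null space of $K$ is spanned by $e_0-e_j$, and the same holds for $G$. Hence $G_{1:n,1:n}$ is invertible and rows $0$ and $j$ of $G$ agree, which gives $\hat f(x_j)=y_j$. For every other $x_0$ we have $G\succ0$. Since $G$ depends continuously on $x_0$, so does $\hat f$.

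*Part 2.* From $HG=I$ we get $H_{00}G_{0,1:n}+H_{0,1:n}G_{1:n,1:n}=0$. Therefore
$$\hat f(x_0)=-\sum_{j=1}^n\frac{H_{0j}}{H_{00}}\,y_j=f(x_0)-\frac{(Hf_X)_0}{H_{00}}-\sum_{j=1}^n\frac{H_{0j}}{H_{00}}\,\varepsilon_j. \tag{1}$$
The squared noise coefficients sum to $((H^2)_{00}-H_{00}^2)/H_{00}^2=v$.

*Part 3.* The $N$ inputs are exchangeable, so $\mathbb E\,\varphi(K)_{00}=\frac1N\mathbb E\operatorname{tr}\varphi(K)$.

*Part 4.* The mean of $\nu$ is $K_{00}\le\lambda_0/N$, so at least half of its mass lies in $(0,2\lambda_0/N]$. The function $h$ is nonincreasing. ∎

Exchangeability also gives $\mathbb E(\varphi(K)f_X)_0^2=\frac1N\mathbb E\|\varphi(K)f_X\|^2$, which we use without comment. Let $P_t$ be the spectral projector of $K$ for $(0,t]$, and define
$$m_f(t)=\tfrac1N\mathbb E\|P_tf_X\|^2,\qquad \mathcal A_f(t)=\inf_{u\in\mathcal H}\big\{\|f-u\|_\mu^2+t\|u\|_{\mathcal H}^2\big\}.$$
The space $\mathcal H$ is dense in $L^2(\mu)$, so $\mathcal A_f(t)\to0$ as $t\to0$.

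**Lemma A.1.** *For all $t>0$ and $D\ge1$:*

(a) *$m_f(t)\le2\mathcal A_f(t)$.*

(b) *$\mathbb P(\Lambda>t)\le\frac1N\big(D+\bar\rho\,t^{-1}\sum_{i>D}\lambda_i\big)$.*

*If in addition $\Pi_D(x,x)\ge c_0D$ for all $x$, then:*

(c) *For $D\ge N$, we have $\mathbb P(\Lambda\le\lambda_D)\le CN/D$ and $m_f(\lambda_D)\le C\|f\|_\mu^2N/D$.*

(d) *For $t\le c_0D\lambda_D/(4N)$, with probability at least $3/4$,*
$$\nu((t,\infty))\ge\frac1{16\,(1+\bar\rho N/(c_0D))}.$$

**Proof.** For $u\in\mathcal H$, the minimum norm interpolant of $u_X$ has squared norm $\frac1Nu_X^TK^{-1}u_X$. Thus
$$u_X^TK^{-1}u_X\le N\|u\|_{\mathcal H}^2, \tag{2}$$
and for every $z\in\mathbb R^N$,
$$\|P_tz\|\le\|z-u_X\|+\sqrt{tN}\,\|u\|_{\mathcal H}. \tag{3}$$
Taking $z=f_X$ proves (a).

For (b), split the Mercer expansion after $D$ terms. This writes $K$ as a matrix of rank at most $D$ plus a matrix $K'\succeq0$ with $\mathbb E\operatorname{tr}K'\le\bar\rho\sum_{i>D}\lambda_i$. By Weyl's inequality, at most $D+\operatorname{tr}K'/t$ eigenvalues of $K$ exceed $t$. Now apply Lemma 3.2(3).

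For (c) and (d), put $\psi_x=\Pi_D(\cdot,x)/\Pi_D(x,x)$. Then
$$\psi_x(x)=1,\qquad \lambda_D\|\psi_x\|_{\mathcal H}^2\le\|\psi_x\|_\pi^2=\frac1{\Pi_D(x,x)}\le\frac1{c_0D}.$$
With $u=\psi_{x_0}$, independence gives $\mathbb E\|e_0-u_X\|^2\le\bar\rho N/(c_0D)$. Since $\mathbb P(\Lambda\le t)=\mathbb E\|P_te_0\|^2$, inequality (3) proves the first claim of (c).

For the second claim, let $\zeta_j=f(x_j)\psi_{x_j}$. These are i.i.d. elements of $L^2(\pi)$ with $\mathbb E\|\zeta_j\|_\pi^2\le C\|f\|_\mu^2/D$. Their mean is the orthogonal projection of $x\mapsto f(x)\frac{d\mu}{d\pi}(x)/\Pi_D(x,x)$ onto the first $D$ eigenfunctions, so $\|\mathbb E\zeta_j\|_\pi^2\le C\|f\|_\mu^2/D^2$. A sum of at most $N$ of them therefore has expected squared norm at most
$$C\|f\|_\mu^2\,(N/D+N^2/D^2)\le C\|f\|_\mu^2N/D .$$
Take $u=\sum_{j=0}^n\zeta_j$. Then $u(x_i)-f(x_i)=\sum_{j\ne i}\zeta_j(x_i)$, and the functions in this sum are independent of $x_i$. Both $\frac1N\mathbb E\|f_X-u_X\|^2$ and $\lambda_D\mathbb E\|u\|_{\mathcal H}^2$ are thus at most $C\|f\|_\mu^2N/D$. Inequality (3) completes (c).

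For (d), return to $u=\psi_{x_0}$. The condition on $t$ and (2) give $\|P_tu_X\|\le\frac12$. Hence
$$1=\langle e_0,u_X\rangle\le\|(I-P_t)e_0\|\,\|u_X\|+\tfrac12,$$
so $\nu((t,\infty))\ge1/(4\|u_X\|^2)$. Finally, $\mathbb E\|u_X\|^2\le1+\bar\rho N/(c_0D)$, and Markov's inequality applies. ∎

**Lemma A.2.** *Let $0<a^-\le a^+$. If $\nu(h\le a^-)\ge\eta$ and $\nu(h\ge a^+)\ge\eta$, then $v\ge\frac\eta4(1-a^-/a^+)^2$.*

**Proof.** We have $v=\int(h/H_{00}-1)^2d\nu$. Put $r=\sqrt{a^-/a^+}$. If $H_{00}\ge\sqrt{a^-a^+}$, then $h/H_{00}\le r$ on the first set. Otherwise $h/H_{00}\ge1/r$ on the second. In both cases $v\ge\eta(1-r)^2\ge\frac\eta4(1-r^2)^2$. ∎

**Lemma A.3.** *Let $k$ be a dot-product kernel on $\mathbb S^d$ whose eigenvalue at degree $\ell$ is at least $c(1+\ell)^{-C}$. If $f$ is Hölder continuous, then $m_f(t)\le C't^{c'}$ for $t\le1$ and some $C',c'>0$, uniformly in $n$.*

**Proof.** Jackson's theorem gives polynomials $u_\ell$ of degree at most $\ell$ with $\|f-u_\ell\|_\infty\le C\ell^{-\beta}$, for some $\beta>0$. They are uniformly bounded, so $\|u_\ell\|_{\mathcal H}^2\le C\ell^{C}$. Take $\ell$ to be a small power of $1/t$ in Lemma A.1(a). ∎

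## B Consistency and Convergence Rates

Assumptions 1 and 2 are in force. Assumption 2 gives $\sum_{i>D}\lambda_i\le CD\lambda_D$, so Lemma A.1(b,c) yields
$$\mathbb P(\Lambda>\lambda_D)\le CD/N\quad(D\ge1),\qquad \mathbb P(\Lambda\le\lambda_D)\le CN/D\quad(D\ge N). \tag{4}$$
Define
$$J=\#\{i\ge1:\lambda_i\ge\Lambda\},\qquad W=1+\Big|\log\frac{J+1}N\Big|,\qquad Z=\frac{h(\Lambda)}{a_N}.$$
Then $\lambda_{J+1}<\Lambda\le\lambda_J$, and (4) gives
$$a_J\le h(\Lambda)\le a_{J+1},\qquad \mathbb P(W>w)\le Ce^{-w}. \tag{5}$$
Writing $X$ for the inputs, we have $v\le\mathbb E[(Z-1)^2\mid X]\,\mathbb E[Z\mid X]^{-2}$. The Cauchy–Schwarz and Jensen inequalities give
$$V_n\le\big(\mathbb E(Z-1)^4\big)^{1/2}\big(\mathbb EZ^{-4}\big)^{1/2}. \tag{6}$$

**Proof of Lemma 4.2.** By (4), $\mathbb P(\Lambda>\lambda_{Li})\le C/M\le\frac18$ if $M$ is large. By Markov's inequality, $\nu(h\ge a_{Li})\ge\frac12$ with probability at least $\frac34$.

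Next let $D=\lfloor\theta i\rfloor$ for a small constant $\theta>0$. Since $N\le2LMi$, Assumption 2 gives
$$\lambda_i\le C_0\theta^{\alpha-1}\frac Di\,\lambda_D\le2LMC_0\theta^{\alpha-1}\,\frac{D\lambda_D}N .$$
Choose $\theta$ so that $2LMC_0\theta^{\alpha-1}\le c_0/4$. The ratio $N/D$ is bounded, so Lemma A.1(d) with $t=\lambda_i$ shows that $\nu(h\le a_i)\ge\eta_L>0$ with probability at least $\frac34$. Apply Lemma A.2 on the intersection of the two events. No constant depends on $g$. ∎

**Proof of Theorem 4.1.** Each of conditions 2 and 3 implies condition 4.

*Condition 4 implies condition 1.* By (1), the error is Gaussian given the inputs, with variance $\sigma^2v$. Its expected absolute value is therefore at least $c\sigma\,\mathbb E\sqrt v$. Lemma 4.2 with $L=2$ shows that $a_i/a_{2i}\to1$ along $i=\lfloor N/(2M)\rfloor$, and these indices include all large integers.

*Consequences of condition 1.* For each $\delta>0$ we have $a_{2i}\le2^\delta a_i$ for large $i$. By monotonicity,
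$$a_j/a_i\le C_\delta(j/i)^\delta\qquad(j\ge i\ge1). \tag{7}$$
Together with (5), this gives $|\log Z|\le C_\delta+\delta W$. Since $\delta$ is arbitrary,
$$\limsup_n\mathbb EZ^p<\infty\quad\text{for every }p\in\mathbb R. \tag{8}$$
Moreover, $Z\to1$ uniformly on $\{W\le w\}$ for each fixed $w$, so $Z\to1$ in probability. By (8) and (6), $V_n\to0$.

*Condition 1 implies condition 2.* If $\lambda\in(\lambda_{i+1},\lambda_i]$ with $i\ge1$, then (7) and Assumption 2 give $\lambda h(\lambda)^2\le\lambda_ia_{i+1}^2\le C/i$. Thus $\lambda h(\lambda)^2$ is bounded on $(0,\lambda_0]$, and (2) gives
$$\tfrac1N\|Hf_X\|^2\le C\|f\|_{\mathcal H}^2,\qquad \tfrac1N\|HP_{\lambda_N}f_X\|^2\le C\|f\|_{\mathcal H}^2/N. \tag{9}$$
By Lemma 3.2(4), $B_n(f)\le C\|f\|_{\mathcal H}^2\,g(2\lambda_0/N)^2\to0$.

*Condition 1 implies condition 3.* Fix integers $i,L\ge1$. Split the spectrum at $\lambda_i$ and at $\lambda_{2^lLN}$ for $l\ge0$. Lemma A.1(a,c) gives
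$$\frac{\mathbb E(Hf_X)_0^2}{a_N^2}\le\frac{a_i^2}{a_N^2}\|f\|_\mu^2+\frac{2a_{LN}^2}{a_N^2}\mathcal A_f(\lambda_i)+\sum_{l\ge0}\frac{a_{2^{l+1}LN}^2}{a_N^2}\,\frac{C\|f\|_\mu^2}{2^lL}.$$
By (7) with $\delta=\frac14$, the last sum is at most $C\|f\|_\mu^2L^{-1/2}$. As $N\to\infty$, we have $a_N\to\infty$ and $a_{LN}/a_N\to1$. Letting $N\to\infty$ and then $i,L\to\infty$, we obtain
$$\mathbb E(Hf_X)_0^2=o(a_N^2). \tag{10}$$
Since $H_{00}=a_N\mathbb E[Z\mid X]$, identity (1) gives
$$\mathbb E|\hat f(x_0)-f(x_0)|\le\sigma\sqrt{V_n}+a_N^{-1}\big(\mathbb E(Hf_X)_0^2\big)^{1/2}\big(\mathbb EZ^{-2}\big)^{1/2}\to0.\qquad∎$$

**Proof of Corollary 4.3.** Under condition 1 of Theorem 4.1, inequality (7) gives $g(\lambda_i)\ge c_\delta i^{-\delta}$ for every $\delta>0$. This proves part 1.

For part 2, choose $L$ with $C_0L^{-\alpha}\le\frac12$. Then $a_i/a_{Li}\le2^{-s}$, and Lemma 4.2 gives the lower bound. Since $\Lambda\asymp(J+1)^{-\alpha}$, we have $|\log Z|\le CsW$. For small $s$, (5) then gives $\mathbb E(Z-1)^4\le Cs^4$ and $\mathbb EZ^{-4}\le C$. Apply (6). ∎

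**Proof of Theorem 4.4.**

*Part 1.* A logarithmic $g$ satisfies condition 1 of Theorem 4.1, so (8) and (9) hold. It also satisfies $a_N\asymp\log N$ and $|h(\Lambda)-a_N|\le CW$. Hence $|Z-1|\le CW/\log N$, and (5) and (6) give $V_n\le C/\log^2N$.

For the bias, let $\mathcal B=\{H_{00}<\frac12a_{\lceil\sqrt N\rceil}\}$. On $\mathcal B$, more than half of the mass of $\nu$ lies above $\lambda_{\lceil\sqrt N\rceil}$, so $\mathbb P(\mathcal B)\le CN^{-1/2}$ by (4). By (9), the complement of $\mathcal B$ contributes at most $C\|f\|_{\mathcal H}^2/\log^2N$ to $B_n(f)$.

On $\mathcal B$ we use $H_{00}\ge a_0$. By (2),
$$\big|(H(I-P_{\lambda_N})f_X)_0\big|\le\|K^{1/2}e_0\|\;a_N\,\|K^{-1/2}f_X\|\le\sqrt{\lambda_0}\,a_N\|f\|_{\mathcal H}.$$
Combined with the second bound in (9), this shows that $\mathcal B$ contributes at most $C\|f\|_{\mathcal H}^2(N^{-1/2}\log^2N+N^{-1})$. This proves part 1.

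*Part 2.* Suppose first that condition 1 of Theorem 4.1 holds. Since $H\succeq a_0I$,
$$a_0\|f\|_\mu^2\le\tfrac1N\mathbb E\,f_X^THf_X=\mathbb E\big[f(x_0)(Hf_X)_0\big]\le\|f\|_\infty\big(\mathbb EH_{00}^2\big)^{1/2}B_n(f)^{1/2}.$$
By (8), $\mathbb EH_{00}^2\le Ca_N^2$. Hence, for a constant $c_f>0$,
$$B_n(f)\ge c_f/a_N^2. \tag{11}$$

Now assume for contradiction that $R_n(f)=o(\log^{-2}n)$. Lemma 4.2 gives $1-a_i/a_{2i}=o(1/\log i)$, so (11) applies. Summing $\log(a_{2i}/a_i)$ over $i=2,4,\dots,2^l$ gives $\log a_{2^l}=o(\log l)$. Thus $a_N=(\log N)^{o(1)}$, and (11) gives $R_n(f)\ge(\log n)^{-o(1)}$, a contradiction. ∎

**Proof of Corollary 4.5.** Here $a_i=\alpha\log i+O(1)$, so $g$ is logarithmic and $V_n\le C/\log^2N$. Lemma 3.2(4) gives $H_{00}\ge c\log N$ almost surely, so
$$B_n(f)\le C\,\mathbb E(Hf_X)_0^2/\log^2N.$$
For $f\in L^2(\mu)$ this tends to zero by (10). For Hölder $f$, a dyadic splitting of the spectrum and Lemma A.3 give
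$$\mathbb E(Hf_X)_0^2\le C+C\sum_{l\ge0}(l+1)^2m_f(2^{-l})\le C.$$
The matching lower bound is (11). ∎

## C Proof of Theorem 4.6

**The kernel.** Fix an integer $b\ge4$ with $2/b<\epsilon$, and set $q=10b^2$. Let $\mathcal P_j$ be the space of spherical polynomials of degree at most $\ell_j$, and let $D_j=\dim\mathcal P_j$. Raising the degree by one multiplies the dimension by a bounded factor. Starting from a large $\ell_1$, we can therefore arrange that $D_1\ge 2$ and
$$D_j^{4b^2}\le D_{j+1}\le D_j^{5b^2}.$$

Let $Q_j$ be the reproducing kernel of $\mathcal P_j\subset L^2(\pi)$, divided by $D_j$. The addition theorem gives $Q_j(x,x)=1$, so $|Q_j|\le1$. Also $\iint Q_j^2\,d\pi\,d\pi=1/D_j$. Define
$$k=\sum_{j\ge1}2^{-j}Q_j.$$
This kernel is continuous, with $k(x,x)=1$. With $\mathcal P_0=\{0\}$, its eigenvalue on $\mathcal P_j\ominus\mathcal P_{j-1}$ is
$$\theta_j=\sum_{l\ge j}2^{-l}/D_l\in[D_j^{-2},D_j^{-1}].$$
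All eigenvalues are positive, so $k$ is strictly positive definite. Since $D_j\le D_{j-1}^{5b^2}$, the eigenvalue at degree $\ell$ is at least $c(1+\ell)^{-C}$.

Splitting the series after $j$ terms gives
$$K=K_j+\frac{2^{-j}}N(I+E_j),\qquad K_j\succeq0,\quad\operatorname{rank}K_j\le D_j,\quad\mathbb E\|E_j\|_F^2\le\frac{\bar\rho^2N^2}{D_{j+1}}. \tag{12}$$
The last bound holds because $E_j$ has zero diagonal, and its other entries are values of the convex combination $\sum_{l>j}2^{j-l}Q_l$.

**The modification.** Let $\mathcal R=\bigcup_j[D_j^b,D_j^{2b}]$. Set $h(\lambda)=1$ for $\lambda\ge1$, and
$$h(\lambda)=\exp\Big(q\int_1^{1/\lambda}\mathbf 1_{\mathcal R}(w)\,\frac{dw}w\Big)\qquad(0<\lambda<1).$$
Then $h$ is continuous and nonincreasing, and
$$|\log h(\lambda)-\log h(\lambda')|\le q\,|\log\lambda-\log\lambda'|. \tag{13}$$

For large $w$, let $j$ be the largest index with $D_j^{2b}\le w$. Then $w<D_{j+1}^{2b}\le D_j^{bq}$, so $[D_j^b,D_j^{2b}]\subset[w^{1/q},w]$. Consequently,
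$$h(1/w)\ge D_j^{bq}\,h(w^{-1/q})\ge w\,h(w^{-1/q}). \tag{14}$$
Let $g=1/h$ and $g(0)=0$. By (14), $g(\lambda)\le C\lambda$. By (13), $0\le g'(\lambda)\le qg(\lambda)/\lambda$ almost everywhere. So $g$ is admissible and Lipschitz. The series for $k_g$ converges uniformly by comparison with that for $k$.

**Bounds on $H$.** Given a large $N$, choose $j$ with $D_j^{b/2}\le N<D_{j+1}^{b/2}$. The doubly exponential growth of $D_j$ gives $2^j\le C\log N$. Put
$$A=h(2^{-j}/N),\qquad Z=h(\Lambda)/A.$$
Lemma 3.2(4) and (13) give $H_{00}\ge A/(C\log^qN)$. Hence
$$R_n(f)\le C\log^{2q}N\,\Big(\sigma^2\,\mathbb E(Z-1)^2+\frac{\mathbb E\|Hf_X\|^2}{NA^2}\Big). \tag{15}$$

For $m\ge1$ we have $D_{j+m+1}\ge D_{j+1}^{4b^2m}\ge N^{32m}$. Applying (12) at index $j+m$ gives
$$\mathbb P\big(\lambda_{\min}(K)<2^{-j-m-1}/N\big)\le\mathbb P\big(\|E_{j+m}\|_F>\tfrac12\big)\le CN^{-30m}.$$
Let $\mathcal G=\{\lambda_{\min}(K)\ge2^{-j-2}/N\}$. By (13), $\|H\|\le4^qA$ on $\mathcal G$, while
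$$\mathbb E\big[(1+\|H\|/A)^2\,\mathbf 1_{\mathcal G^c}\big]\le C\sum_{m\ge1}4^{q(m+2)}N^{-30m}\le CN^{-30}.$$
For bounded $f$, the event $\mathcal G^c$ therefore contributes $O(N^{-30})$ to both expectations in (15).

**Variance.** On $\mathcal G$ we have $2^jN\Lambda\ge\frac14$. By (13) and the monotonicity of $h$,
$$|Z-1|\le C\min\{1,\,|2^jN\Lambda-1|\}\quad\text{on }\mathcal G.$$

*Case $N\le D_j^{2b^2}$.* By (12), the matrix $2^jNK-I$ differs from $E_j$ by a matrix of rank at most $D_j$. Its singular values therefore satisfy $s_{i+D_j}\le s_i(E_j)$. Using Lemma 3.2(3), $D_j\le N^{2/b}$ and $D_{j+1}\ge N^2$, we get
$$\mathbb E\big[(Z-1)^2\mathbf 1_{\mathcal G}\big]\le\frac CN\big(D_j+\mathbb E\|E_j\|_F^2\big)\le CN^{-1+2/b}.$$

*Case $N>D_j^{2b^2}$.* The function $h$ is constant on $[D_{j+1}^{-b},D_j^{-2b}]$. This interval contains $[N^{-2},N^{-1/b}]$, which in turn contains $2^{-j-2}/N$ and $2^{-j}/N$. So on $\mathcal G$ we have $Z=1$ unless $\Lambda>N^{-1/b}$. Since $\mathbb E\Lambda=1/N$, Markov's inequality gives
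$$\mathbb E\big[(Z-1)^2\mathbf 1_{\mathcal G}\big]\le CN^{-1+1/b}.$$

**Bias.** Let $t=N^{-1/q}$. By (14), $h(t)\le h(1/N)/N\le A/N$. On $\mathcal G$, therefore,
$$\|Hf_X\|^2/A^2\le N^{-2}\|f_X\|^2+16^q\|P_tf_X\|^2 .$$
Substituting these bounds into (15) gives, for every bounded $f$,
$$R_n(f)\le C\log^{2q}N\,\big(N^{-1+2/b}+m_f(N^{-1/q})\big). \tag{16}$$
Part 2 now follows from Lemma A.3.

For part 1, let $Tu=\int k(\cdot,z)u(z)\,d\mu(z)$. The integral operator of $k$ with respect to $\pi$ is a bijection of $C^\infty(\mathbb S^d)$, because its eigenvalues lie between $c(1+\ell)^{-C}$ and $1$. Multiplication by a positive smooth density is also a bijection. Hence $f=T^qu$ for some $u\in C^\infty$.

For bounded $w$, each coordinate of $Kw_X$ is an average of $N$ bounded terms. Given the corresponding input, all but one of these terms are independent, with mean equal to that coordinate of $(Tw)_X$. Thus
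$$\tfrac1N\mathbb E\|Kw_X-(Tw)_X\|^2\le C\|w\|_\infty^2/N.$$
Apply this to $w=u,Tu,\dots,T^{q-1}u$ and telescope, using $\|K\|\le1$. The result is $\frac1N\mathbb E\|K^qu_X-f_X\|^2\le C/N$. Since $\|P_tK^q\|\le t^q=1/N$, we obtain $m_f(t)\le C/N$. Part 1 follows from (16) and $2/b<\epsilon$.

**Interpolation with $k_g$.** Let $\mu=\pi$ and $\gamma_j=g(\theta_j)$. The interval $[D_j^b,D_j^{2b}]$ lies between $1/\theta_j$ and $1/\theta_{j+1}$, so
$$\gamma_{j+1}\le D_j^{-bq}\gamma_j\le D_{j+1}^{-2b}\gamma_j.$$
The eigenvalues of $k_g$ beyond the first $D_j$ therefore sum to at most $\gamma_j\sum_{l>j}D_l^{1-2b}=o(\gamma_j)$.

Ordinary interpolation with $k_g$ is Definition 3.1 with base kernel $k_g$ and the identity map, so Appendix A applies to it. Take $D=D_j$, $c_0=1$ and $N=16D_j$, and let $\nu$ and $\Lambda$ now refer to this kernel.

For large $j$, Lemma A.1(b) gives $\mathbb P(\Lambda>\gamma_j/128)\le\frac18$. Hence $\nu((0,\gamma_j/128])\ge\frac12$ with probability at least $\frac34$. Lemma A.1(d) gives $\nu((\gamma_j/64,\infty))\ge\frac1{272}$ with probability at least $\frac34$.

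By Lemma A.2 with $a^-/a^+=\frac12$, the variable $v$ exceeds an absolute positive constant with probability at least $\frac12$ along these sample sizes. The error is conditionally Gaussian with variance $\sigma^2v$, so it does not tend to zero in probability for any target. This proves part 3. ∎
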